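# An Oracle for Minimum Weight k-Link Paths in Graphs with Few Strict Monge Inequalities

Claude

*Autonomous unpublished manuscript*

Consider a complete directed acyclic graph on $n$ vertices whose edge weights are concave Monge and can each be evaluated in constant time. Let $\delta$ be the number of adjacent Monge inequalities that are strict, and let $N=n+\delta$. We construct, deterministically and in $N^{1+o(1)}$ time, a data structure that returns in $N^{o(1)}$ time the exact minimum weight of a $k$-link path, for any two endpoints and any $k$. For every fixed $\varepsilon>0$, construction time $O(N^{1+\varepsilon})$ gives polylogarithmic query time. For one pair of endpoints, we find the weights for all $k$ in $O(N\log^6N)$ time. The applications include $k$ maximum weight cliques in any window of an interval graph, and the optimal offline paging cost of any window of a request sequence for any cache size, both after almost linear preprocessing.

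## 1. INTRODUCTION

Consider a complete directed acyclic graph (DAG) $G$ on the vertices $1,\dots,n$, where $n\ge4$, with a real weight $w(i,j)$ for each $i<j$. The graph is *concave Monge* if

$$w(i,j)+w(i+1,j+1)\le w(i,j+1)+w(i+1,j)\qquad(1<i+1<j<n).\tag{1}$$

For $a<b$ and $1\le k\le b-a$, let $W(a,b,k)$ be the least weight of a path from $a$ to $b$ with exactly $k$ edges, or *links*. Evaluating a weight, an arithmetic operation, and a comparison each take constant time. Logarithms are base 2.

The computation of one value $W(a,b,k)$ has been studied closely. Matrix searching [1] gives $O(nk)$ time. Aggarwal, Schieber, and Tokuyama [2] obtained $O(n\sqrt{k\log n}+n\log n)$, and Schieber [15] obtained $n2^{O(\sqrt{\log k\log\log n})}$ for $k=\Omega(\log n)$; see also Wan [18]. Chi and Lian [7] recently reached $O(n\log n)$. When many values are wanted, the published bounds that we know are those of dynamic programming: $O(n^2)$ time for one pair and all $k$, and $O(n^3)$ time for the whole table. For general graphs with $m$ edges, Vassilevska Williams *et al.* [17] answer such queries in $\tilde O(n)$ time after $\tilde O(mn)$ preprocessing.

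Our question is suggested by Application III of [15], the choice of $k$ maximum weight cliques in an interval graph. There the DAG has $\Theta(n^2)$ edges, but each input interval makes at most one of the inequalities (1) strict. In general, let $\delta$ be the number of strict inequalities, and put $N=n+\delta$. Then $O(N)$ numbers determine $G$. Can all $\Theta(n^3)$ values $W(a,b,k)$ be made available in about the time it takes to read these numbers? We show that they can.

**THEOREM A.** *Let $G$ be a concave Monge DAG, and let $1\le h\le\log N$ be an integer. In time and space $N^{1+5/h}(\log N)^{O(h^2)}$, a deterministic algorithm builds a structure that returns any $W(a,b,k)$ in time $(\log N)^{O(h^2)}$. A path of this weight can be reported in time $k(\log N)^{O(h^2)}$.*

A constant $h$ gives $O(N^{1+\varepsilon})$ preprocessing and polylogarithmic query time, with an exponent that depends on $\varepsilon$. Taking $h=\lceil(\log N/\log\log N)^{1/3}\rceil$ gives preprocessing time $NQ$ and query time $Q$, where

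$$Q=2^{O((\log N)^{2/3}(\log\log N)^{1/3})}=N^{o(1)}.$$

**THEOREM B.** *For any one pair $a<b$ in a concave Monge DAG, the values $W(a,b,k)$ for all $k$ can be computed deterministically in $O(N\log^6N)$ time.*

The value of $\delta$ need not be known in advance. It may be as large as $\Theta(n^2)$, in which case Theorem B gains nothing over dynamic programming.

The graph of pairs (vertex, number of links) has quadratic size even when $\delta=O(n)$. Thus it would not suffice to build an almost linear distance oracle for it, of the kind known for planar graphs [11, 12]. We instead express $W$ by distances in an infinite periodic grid, with one column for each vertex and each strict inequality. Our main structural result is that the distance matrix across any $S$ consecutive columns has only $O(S\log 2S)$ strict Monge inequalities per period. This lets different sources share almost all of their search structures.

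We draw on several earlier ideas. Russo [14] and Gawrychowski, Gorbachev, and Kociumaka [9] represent a Monge matrix by its strict inequalities, called its *core*; for unit weights see Tiskin [16]. By [9], the core of a min-plus product is at most twice as large as the two input cores together. Iterating that bound over $S$ factors gives only $O(S^2)$. Our bound combines Steiner points in the style of Clarkson, Kapoor, and Vaidya [8] with the counting of parent changes that underlies Klein's algorithm [10]. Storing how far each Voronoi cell extends comes from the edit distance oracle of Charalampopoulos *et al.* [6]. We apply it to groups of sites arranged in a tree, which resembles the tree of Overmars and van Leeuwen [13]. We do not know whether near-linear preprocessing and polylogarithmic query time can be achieved together.

We obtain data structures for the following queries.

I. Maximum weight cliques, in any number, in any window of an interval graph.

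II. Distances after an arbitrary charge is added to every link.

III. The optimal offline paging cost, for any window and any cache size.

IV. Optimal quantization of any range with cells of bounded size.

Section 2 introduces the grid and proves its properties. Section 3 gives the data structure, and Section 4 gives the applications.

## 2. PROPERTIES OF CONCAVE MONGE GRAPHS AND THEIR PERIODIC GRIDS

We first show that every concave Monge DAG comes from weighted intervals. All intervals are sets of integers. For $1<l<r<n$, put

$$\mu([l,r])=w(l-1,r+1)+w(l,r)-w(l-1,r)-w(l,r+1)\ge0.$$

For $1<v<n$, put $\gamma(v)=w(v-1,v+1)-w(v-1,v)-w(v,v+1)$. Let $\Gamma=\min_v\gamma(v)$ and $\mu([v,v])=\gamma(v)-\Gamma\ge0$.

Fewer than $N$ intervals have positive weight. They can be listed in $O(N\log n)$ time by binary search: for fixed $r$, the function $i\mapsto w(i,r+1)-w(i,r)$ is nonincreasing, and its successive decreases are the numbers $\mu([l,r])$ with $l<r$.

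Let $U(a,b,q)$ be the minimum, over all sets $X$ of at most $q$ points, of the total weight of the intervals that lie in the open interval $(a,b)$ and are disjoint from $X$. Write $A(a,b)=\sum_{a\le i<b}w(i,i+1)$, which is available from prefix sums.

**LEMMA 1.** $W(a,b,k)=A(a,b)+\Gamma(b-a-k)+U(a,b,k-1)$.

*Proof.* We claim that

$$w(i,j)=A(i,j)+\Gamma(j-i-1)+\sum_{I\subseteq(i,j)}\mu(I).$$

This is immediate for $j-i\le2$. For $j-i\ge3$, either side, viewed as a function $F(i,j)$, satisfies

$$F(i,j)=F(i+1,j)+F(i,j-1)-F(i+1,j-1)+\mu([i+1,j-1]),$$

so the claim follows by induction.

Now sum over the links of a $k$-link path with interior vertex set $X$. The intervals counted are exactly those in $(a,b)$ that are disjoint from $X$. Points outside $(a,b)$ are useless and additional points do no harm. Hence $U(a,b,k-1)$ is attained by exactly $k-1$ points of $(a,b)$. ∎

From now on we use only the list of intervals. Denote them by $I_i=[l_i,r_i]$, with weights $\mu_i$, for $1\le i\le m$, where $l_1\le\dots\le l_m$.

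Fix a power of two $P>N$. We call the integers *heights*, and we call $[tP,(t+1)P)$ *period* $t$. The height $s$ represents the point $\pi(s)=P-(s\bmod P)$, so $\pi$ decreases within each period. *Column* $i$ has the cost function

$$\varphi_i(s)=\begin{cases}0&\text{if }\pi(s)\in I_i,\\ \mu_i&\text{otherwise.}\end{cases}$$

Column $i$ *jumps at* $z$ if $\varphi_i(z)\ne\varphi_i(z+1)$. A column jumps at most twice per period. We picture column $i$ as lying between the vertical *lines* $i-1$ and $i$.

**DEFINITION 1.** For lines $0\le c\le e\le m$ and heights $s\le y$, a *climb* from $(c,s)$ to $(e,y)$ is a sequence $s\le s_{c+1}\le\dots\le s_e\le y$. Its cost is $\sum_{c<i\le e}\varphi_i(s_i)$. Let $D_{c,e}(s,y)$ be the least cost of such a climb. For $s>y$, put $D_{c,e}(s,y)=\infty$.

**LEMMA 2.** *Let $1\le k\le b-a$. Let $c$ be the number of intervals with $l_i\le a$, and let $e$ be the number with $l_i<b$. Then*

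$$U(a,b,k-1)=D_{c,e}(0,kP-b).$$

*Proof.* The intervals $I_{c+1},\dots,I_e$ include all those inside $(a,b)$, and the others among them contain $b$. So $U(a,b,k-1)$ is the least weight of these intervals that is missed by $k-1$ points together with $b$.

Take optimal points $x_1<\dots<x_{k-1}<x_k=b$. For each $i$, let $t$ be the first index with $x_t\ge l_i$, and set $s_i=tP-x_t$. This is a climb. If any of the points lies in $I_i$, then $\pi(s_i)=x_t$ does. Hence $D\le U$.

Conversely, take a climb, and call $I_i$ *free* if $\pi(s_i)\in I_i$. If $i\le j$ are indices of free intervals whose heights lie in the same period, then

$$l_i\le l_j\le\pi(s_j)\le\pi(s_i)\le r_i.$$

Thus the free intervals of each period have a common point. In the last period, $k-1$, the climb has $\pi(s_i)\ge b>l_i$, so the free intervals contain $b$. Hence $U\le D$. ∎

**LEMMA 3.** *For $c\le d\le e$, the following hold.*

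(a) *$D_{c,e}(s,y)$ is nondecreasing in $s$ and nonincreasing in $y$, and it equals $D_{c,e}(s+P,y+P)$.*

(b) *$D_{c,e}(s,y)=\min_x\{D_{c,d}(s,x)+D_{d,e}(x,y)\}$.*

(c) *If $s\le s'\le y\le y'$, then $D_{c,e}(s,y)+D_{c,e}(s',y')\le D_{c,e}(s,y')+D_{c,e}(s',y)$.*

(d) *If $y-s\ge(e-c)P$, then $D_{c,e}(s,y)=0$.*

(e) *If $s\le z$ and none of the columns $c+1,\dots,e$ jumps at $z$, then $D_{c,e}(s,z)=D_{c,e}(s,z+1)$.*

*Proof.* Parts (a) and (b) follow from the definition. For (c), replace optimal climbs for the right-hand side by their coordinatewise minimum and maximum. This preserves the total cost. For (d), give each column its own block of $P$ consecutive heights; the block contains a height of cost zero. For (e), replace each occurrence of $z+1$ in a climb by $z$. ∎

The next statement is an analogue of the convexity of $W$ in $k$ [15, Proposition 7].

**PROPOSITION 4.** *Fix $c\le d\le e$ and $s\le y$. For $\lfloor s/P\rfloor\le t\le\lfloor y/P\rfloor$, let $g(t)$ be the minimum in Lemma 3(b) with $x$ restricted to period $t$. Then $g$ is convex.*

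*Proof.* Let $x$ and $x'$ attain $g(t-1)$ and $g(t+1)$. Both $x+P$ and $x'-P$ lie in period $t$. Apply Lemma 3(c) to the heights $s-P\le s\le x\le x'-P$, and then to $x\le x'-P\le y-P\le y$. By periodicity we get

$$\begin{aligned}D_{c,d}(s,x+P)+D_{c,d}(s,x'-P)&\le D_{c,d}(s,x')+D_{c,d}(s,x),\\ D_{d,e}(x+P,y)+D_{d,e}(x'-P,y)&\le D_{d,e}(x,y)+D_{d,e}(x',y).\end{aligned}$$

Adding these gives $2g(t)\le g(t-1)+g(t+1)$. ∎

**DEFINITION 2.** The *strip* $(c,d)$ consists of the columns $c+1,\dots,d$, and its *width* is $S=d-c$. Write $M=D_{c,d}$, and put

$$\nabla_s(z)=M(s,z)-M(s,z+1)\quad(s\le z),\qquad \rho(\sigma,z)=\nabla_{\sigma+1}(z)-\nabla_\sigma(z)\quad(\sigma<z).$$

By Lemma 3, both quantities are nonnegative, and $\rho(\sigma+P,z+P)=\rho(\sigma,z)$. The *core* of the strip is the list of pairs $(\sigma,z)$ with $0\le z<P$ and $\rho(\sigma,z)>0$, together with these values. Here $\sigma$ may be negative.

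**LEMMA 5.** *The core of a strip of width $S$ has $O(S\log 2S)$ elements.*

*Proof.* Appending columns of cost zero does not change $M$, so assume that $S$ is a power of two. Renumber the lines as $0,\dots,S$, and write $f_\sigma(t,s)=D_{0,t}(\sigma,s)$. We find $O(S\log2S)$ grid points per period on which $f_\sigma$ obeys a recurrence with two alternatives. We then show that each point changes its alternative at most once as $\sigma$ grows.

*The recurrence.* Let $t'<t$ and $s'<s$. Suppose that either

(i) $t'=t-1$ and $s'=s-1$, or

(ii) each $\varphi_i$ with $t'<i\le t$ is constant on $[s',s]$.

Then, for every $\sigma\le s$,

$$f_\sigma(t,s)=\min\Big\{f_\sigma(t,s'),\ f_\sigma(t',s)+\sum_{t'<i\le t}\varphi_i(s)\Big\}.\tag{2}$$

Both terms are clearly upper bounds. For the converse, take an optimal climb $s_1,\dots,s_t$. In case (i), either $s_t\le s-1$ or $s_t=s$, and these give the two terms. In case (ii), if $s_{t'+1}\ge s'$, then the last $t-t'$ heights lie in $[s',s]$, so the climb costs at least the second term. If $s_{t'+1}<s'$, replacing every $s_i$ by $\min(s_i,s')$ preserves the cost, so the climb costs at least the first term.

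*The marked points.* For $1\le t\le S$, let $p(t)$ be the largest power of two dividing $t$. Let $C_t$ be the set of columns of the strip in $(t-p(t),\,t+p(t)]$. Mark the point $(t,s)$ if $P$ divides $s$, or if a column of $C_t$ jumps at $s-1$ or at $s$. The number of marked points per period is at most

$$\sum_{t=1}^{S}(1+8p(t))=O(S\log2S).$$

To each marked point $v=(t,s)$ we assign points $v^{\downarrow}=(t,s')$ and $v^{\leftarrow}=(t',s)$ that satisfy (2). Let $v^{\downarrow}$ be the nearest marked point below $v$. A jump of a column of $C_t$ at $z$ marks both $(t,z)$ and $(t,z+1)$. Therefore such a jump can have $s'\le z<s$ only if $z=s'=s-1$.

*Case 1. No column in $(t-p(t),t]$ jumps at $s-1$.* Take $t'=t-p(t)$. Condition (ii) holds. If $t'>0$, then $C_{t'}\supseteq C_t$, so $(t',s)$ is marked.

*Case 2. Some column in $(t-p(t),t]$ jumps at $s-1$.* Then $s'=s-1$. Let $i$ be the last such column. If $i<t$, take $t'=i$. Condition (ii) holds, and $(i,s)$ is marked because $i\in C_i$. If $i=t$, take $t'=t-1$. Condition (i) holds, and if $t'>0$, then $(t',s)$ is marked because $t\in C_{t-1}$.

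In both cases $v^{\leftarrow}$ is marked or lies on line $0$.

*The count.* Call a marked point $v=(t,s)$ *tight* for $\sigma\le s$ if $f_\sigma(v)=f_\sigma(v^{\downarrow})$. If $v$ is tight for $\sigma+1$, then $v^{\downarrow}$ has height at least $\sigma+1$, and Lemma 3(a) and (c) give

$$0\le f_\sigma(v^{\downarrow})-f_\sigma(v)\le f_{\sigma+1}(v^{\downarrow})-f_{\sigma+1}(v)=0.$$

So $v$ is tight for $\sigma$ as well. Say that $v$ *switches at* $\sigma<s$ if it is tight for $\sigma$ but not for $\sigma+1$. Each point switches at most once. Moreover, $(t,s)$ switches at $\sigma$ exactly when $(t,s+P)$ switches at $\sigma+P$. Consequently the total number of switches at $\sigma=0,\dots,P-1$ is at most the number of marked points per period.

Fix $\sigma$, and let $\Delta=f_{\sigma+1}-f_\sigma$ on the points of height greater than $\sigma$. On line $0$ we have $\Delta=0$. If a marked point $v$ is tight for both $\sigma$ and $\sigma+1$, then $\Delta(v)=\Delta(v^{\downarrow})$. If it is tight for neither, then (2) gives $\Delta(v)=\Delta(v^{\leftarrow})$. By induction on $t+s$, every value of $\Delta$ at a marked point is either $0$ or its value at a point that switches at $\sigma$.

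Finally, $\rho(\sigma,z)=\Delta(S,z)-\Delta(S,z+1)$, so $\Delta(S,\cdot)$ is nonincreasing. If $\rho(\sigma,z)>0$, then some column jumps at $z$, by Lemma 3(e). Since $C_S$ contains all columns, both $(S,z)$ and $(S,z+1)$ are then marked. Thus, if $\rho(\sigma,z)>0$ for $r$ heights $z$, then $\Delta$ takes at least $r+1$ values at marked points, and at least $r$ points switch at $\sigma$. Summing over $0\le\sigma<P$ counts exactly one translate of each core element. ∎

By Lemma 3(d), $\nabla_\sigma(z)=0$ when $\sigma$ is far below $z$. Hence

$$\nabla_s(z)=\sum_{\sigma<s}\rho(\sigma,z)\qquad(s\le z).\tag{3}$$

**LEMMA 6.** *A core with $\kappa$ elements can be preprocessed in $O(1+\kappa\log P)$ time so that any $M(s,x)$ can be evaluated in $O(\log^2P)$ time.*

*Proof.* We may assume that $s\le x$ and, by periodicity, that $0\le x<P$. Lemma 3(d) and (3) give $M(s,x)=\sum_{z\ge x}\sum_{\sigma<s}\rho(\sigma,z)$. Counting the translates of each core element in this sum, we obtain

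$$M(s,x)=\sum_{(\sigma,z)\text{ in the core},\ \sigma<s}\rho(\sigma,z)\left(\Big\lfloor\frac{s-1-\sigma}{P}\Big\rfloor+[z\ge x]\right),$$

where a bracketed condition denotes its indicator. The floor equals

$$\lfloor(s-1)/P\rfloor-\lfloor\sigma/P\rfloor-[\,\sigma\bmod P>(s-1)\bmod P\,].$$

So $M(s,x)$ is a combination of two prefix sums and two orthogonal range sums in the plane. Range trees supply them within the stated bounds. ∎

## 3. THE DATA STRUCTURE

Suppose that $P=B^h$ for an integer $B\ge2$, and put $H=2P^2$. By Lemmas 1 and 2, it suffices to evaluate $D_{c,e}(s,y)$ for $0\le s\le y\le H$. We call such arguments *admissible*.

The main tool moves the source to the left across one strip. Fix a strip $(c,d)$ with matrix $M$, and an interval $J\subseteq[d,m]$ of target lines. Assuming that we can evaluate $D_{d,e}$ for $e\in J$, we want to find the best crossing height $x$ in Lemma 3(b). Proposition 4 lets us find its period by binary search. Within a period we use the complete $B$-ary tree whose leaves are $0,\dots,P-1$.

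**DEFINITION 3.** A *span* $R$ is a nonempty suffix $R_1,\dots,R_\beta$ of the list of children of an internal node. These children are its *parts*, and the height of the node is its *level*. We also regard spans and parts as sets of leaves. For a span or part $R$, and $s\le\min R$, put

$$V(s,R;e,y)=\min_{x\in R}\{M(s,x)+D_{d,e}(x,y)\}.$$

A part that is not a leaf is treated as the span of all its children. Each leaf belongs to at most $hB$ spans, and each suffix of $[0,P)$ is a union of at most $h$ spans. The value $V$ is infinite exactly when $y<\min R$.

Fix $s$ and $R$, and write $v_i(e,y)=V(s,R_i;e,y)$. For $\min R\le y\le H$, the *winner* at $(e,y)$ is the least $i$ that minimizes $v_i(e,y)$. A part is *alive* on line $e$ if it wins at some such $y$.

**LEMMA 7.** *Let $e\ge d$.*

(a) *If $i<j$ and $v_j(e,y)<v_i(e,y)$, then the same holds for all larger $y$.*

(b) *If $i<j$ are consecutive among the parts alive on line $e$, then the winner at $(e,y)$ is at most $i$ if and only if $v_i(e,y)\le v_j(e,y)$.*

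(c) *A part that is alive on line $e+1$ is alive on line $e$.*

*Proof.* (a) Let $y'>y$. Let $x_j\in R_j$ attain $v_j(e,y)$, and let $x_i\in R_i$ attain $v_i(e,y')$. Then $x_i<x_j\le y<y'$, so Lemma 3(c) gives

$$v_i(e,y)+v_j(e,y')\le v_i(e,y')+v_j(e,y).$$

All four terms are finite, and the claim follows.

(b) By (a), the winner is nondecreasing in $y$. Let $y_0$ be the last height at which $i$ wins. Then $j$ wins at $y_0+1$. By (a) again, $v_i\le v_j$ at all heights up to $y_0$, and $v_j<v_i$ at all larger heights.

(c) For every $j$,

$$v_j(e+1,y)=\min_{z\le y}\{v_j(e,z)+\varphi_{e+1}(z)\}.$$

Suppose that $i$ wins at $(e+1,y)$, and let $z$ attain this minimum for $i$. Then $\min R\le z\le H$. A part preferred to $i$ at $(e,z)$, by a smaller value or by an equal value and a smaller index, would also be preferred to $i$ at $(e+1,y)$. So $i$ wins at $(e,z)$. ∎

Thus one number per part, the last line on which it is alive, permits a binary search for the winner at any target. We cannot afford these numbers for every pair $(s,R)$, but Lemma 5 shows that few pairs are essentially different.

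**LEMMA 8.** *Suppose that the core of the strip $(c,d)$, of width $S$, is given. Suppose also that $D_{d,e}$ can be evaluated in time $Q\ge1$ for all $e\in J$ and all admissible arguments. Then in time $SB^3Q(\log P)^{O(h)}$ we can build a structure that evaluates $D_{c,e}$, for all $e\in J$ and all admissible arguments, in time $Q(\log P)^{O(h)}$. It also returns an optimal crossing height on line $d$.*

*Proof.* Create a *record* $(\sigma+1,R)$ whenever $(\sigma,z)$ is in the core, $R$ is a span containing $z$, and $\sigma<\min R$. By Lemma 5 there are $O(hBS\log P)$ records. Keep them sorted by span, and then by first component.

Consider any span $R$ and any $s\le\min R$. Let $(s',R)$ be the record with the largest $s'\le s$. By (3), $\nabla_s(z)=\nabla_{s'}(z)$ for all $z\in R$. Hence $M(s,\cdot)$ and $M(s',\cdot)$ differ by a constant on $R$, and $(s,R)$ has the same winners as $(s',R)$. If there is no such record, then (3) shows that $M(s,\cdot)$ is constant on $R$. In that case $x=\min R$ attains $V$, by Lemma 3(a).

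Each record stores, for each part, the last line of $J$ on which the part is alive, if there is one. By Lemma 7(c), at most $B$ different sets of alive parts occur. The record stores each of them as a sorted array.

*Evaluating $V(s,R;e,y)$.* If $y<\min R$, return $\infty$. If $R$ is a leaf, or there is no record as above, evaluate the single height $x=\min R$. Otherwise, select the array for line $e$ and find the winner by the binary search of Lemma 7(b), evaluating parts recursively. Each call makes $O(\log B)$ recursive calls, and the depth is at most $h$. With Lemma 6, the time is $Q(\log P)^{O(h)}$.

*Evaluating $D_{c,e}(s,y)$.* Minimize the convex function $g$ of Proposition 4, using $O(\log P)$ of its values. To compute $g(t)$, subtract $tP$ from all heights. The target height remains in $[0,H]$. The crossing height now ranges over $[\max(0,s-tP),P)$, which is a union of at most $h$ spans, none starting below the source. Evaluate $V$ on each of them.

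*Filling the records.* Treat the records by increasing level, so that the functions $v_i$ of the current record can already be evaluated. Fix $e$. For $i<j$, let $y_{ij}$ be the least $y\in[\min R,H]$ with $v_j(e,y)<v_i(e,y)$, or $H+1$ if there is none. By Lemma 7(a), binary search finds it. Part $i$ wins at $y\in[\min R,H]$ exactly when

$$y\ge y_{ji}\ \text{ for all }j<i,\qquad y<y_{ij}\ \text{ for all }j>i.$$

So $O(B\log P)$ evaluations decide whether part $i$ is alive on line $e$. By Lemma 7(c), a binary search over $J$ finds its last line. A record therefore costs $O(B^2\log^2P)$ evaluations, which gives the stated construction time. ∎

When there is only one target line, the recursion need not branch. We use this to compute the cores.

**LEMMA 9.** *The core of a strip of width $S$ can be computed in $O(S\log^6P)$ time.*

*Proof.* We first recover a core from matrix entries. By Lemma 3(e), a core element $(\sigma,z)$ has $z$ among the at most $2S$ heights of $[0,P)$ at which a column jumps. For each such $z$, the function $s\mapsto\nabla_s(z)$ is nondecreasing on $[z-P^2,z]$, and it vanishes for $s\le z-P^2$ by Lemma 3(d). Find all its increases by binary search. By Lemma 5 this uses $O(S\log^2P)$ entries in total. Each entry has admissible arguments once its source is translated into $[0,P)$.

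For width one, an entry takes constant time. For a wider strip $(c,e)$, split it at its middle line $d$, compute the two cores recursively, and apply Lemma 6 to both. Then use the construction of Lemma 8 with $J=\{e\}$ and with the binary tree on $[0,P)$, making one change: a record with two parts stores the threshold $y_{12}$ itself.

An evaluation of $V$ now follows a single branch of the tree. It makes $O(\log P)$ searches among the records and evaluates one entry of each half, so it takes $O(\log^2P)$ time. There are $O(S\log^2P)$ records, each filled in $O(\log^3P)$ time. An entry of $D_{c,e}$ needs $O(\log P)$ evaluations of $V$, since every period other than the first is a single span. It thus takes $O(\log^3P)$ time.

Combining the halves and recovering the core therefore takes $O(S\log^5P)$ time. The recursion has $O(\log P)$ levels. ∎

It remains to choose the strips. Write the lines $0,\dots,m$ with $h$ digits in base $B$, the positions being numbered from $0$. Given lines $c<e$, let $j$ be the most significant position in which they differ. Define the *next line* $d$, with $c<d\le e$, as follows.

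*Up step.* If $c$ has a nonzero digit below position $j$, let $i$ be the lowest such position. Then $d$ is the least multiple of $B^{i+1}$ greater than $c$.

*Down step.* Otherwise, $d=B^j\lfloor e/B^j\rfloor$.

An up step increases the number of trailing zeros of the current line. After a down step, all further steps toward $e$ are down steps, and $j$ decreases each time. So $e$ is reached in at most $2h$ steps.

For a pair $(c,d)$ that arises in this way, the targets $e$ that lead from $c$ to $d$ form an interval $J(c,d)$. It is $[d,m]$ for an up step, and $[d,d+B^j)\cap[0,m]$ for a down step.

The preprocessing treats these pairs in decreasing order of $c$. For each pair it computes the core by Lemma 9, and then builds the structure of Lemma 8 with $J=J(c,d)$. The required values $D_{d,e}$ are supplied by structures already built, or are zero when $e=d$. A query $D_{c,e}(s,y)$ with $c<e$ is passed to the structure for $c$ and its next line.

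### 3.1. Time and Space Complexity

Given $h\le\log N$, let $B$ be the least power of two with $B^h>N$, and put $P=B^h$. Then $B\le2N^{1/h}$, $P\le2^hN$, and $\log P\le2\log N$.

A query passes through at most $2h$ nested applications of Lemma 8. It therefore takes $(\log N)^{O(h^2)}$ time.

For every pair $(c,d)$ that we use, there is an $i<h$ such that $B^i$ divides both $c$ and $d$, and $d-c\le B^{i+1}$. The total width of these strips is at most

$$\sum_{i<h}\frac{P}{B^i}\cdot B\cdot B^{i+1}=hB^2P.$$

By Lemmas 8 and 9, the preprocessing time, and hence the space, is

$$hB^5P(\log N)^{O(h^2)}=N^{1+5/h}(\log N)^{O(h^2)}.$$

This proves Theorem A, apart from the reporting of paths.

For Theorem B, let $P$ be the least power of two greater than $N$. The strip $(c,e)$ in Lemma 2 does not depend on $k$. Compute its core by Lemma 9, and read the at most $n$ required entries by Lemma 6. The total time is $O(N\log^6N)$.

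### 3.2. Reporting a Path

Retain the structures built in the proof of Lemma 9. A query gives optimal crossing heights at the ends of at most $2h$ strips. Given the heights at the ends of such a strip, or of one of its recursive halves, the retained structures give an optimal height on the middle line in $O(\log^3P)$ time.

Keep halving every strip whose two end heights lie in different periods. When the width is one, choose the height directly. At most $k-1$ strips are halved at each depth. We thus learn, for each period, the range of columns that some fixed optimal climb crosses in that period.

Let $(i,j]$ be a nonempty range belonging to one of the first $k-1$ periods. As in the proof of Lemma 2, for $i<u\le j$ the quantity

$$\mu_{i+1}+\dots+\mu_u-D_{i,u}(0,P-1)$$

is the largest weight of a subfamily of $I_{i+1},\dots,I_u$ with a common point. It is nondecreasing in $u$. Find by binary search the first $u$ at which it reaches its value at $j$. If this value is positive, an optimal subfamily for $u$ contains $I_u$, and so all its members contain $l_u$. In that case select the point $l_u\in(a,b)$.

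The selected points, together with $b$, miss no more weight than the climb pays. Add arbitrary points of $(a,b)$ until there are $k-1$ distinct ones. By the proof of Lemma 1, they are the interior vertices of a minimum weight $k$-link path. The time is $k(\log N)^{O(h^2)}$, which completes the proof of Theorem A.

## 4. APPLICATIONS

From Lemma 2 onward, the construction uses only a list of at most $N$ nonnegatively weighted intervals on at most $N$ points. When such a list is the input, we start from it directly. We state the bounds in their $N^{1+o(1)}$ form. In each case $O(N^{1+\varepsilon})$ preprocessing gives polylogarithmic query time.

*Application I.* An interval graph is given by $m$ intervals with nonnegative weights on $n$ terminals. The problem of [2, 3, 15] is to choose $k$ cliques whose union has maximum weight, or equivalently $k$ terminals that pierce the largest weight of intervals. Add a dummy terminal at each end. For the intervals inside a window $(a,b)$ and $k<b-a$, the optimum is

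$$U(a,b,0)-U(a,b,k).$$

After $(n+m)^{1+o(1)}$ preprocessing, it is available for any window and any $k$ in $(n+m)^{o(1)}$ time. For the whole graph, the optima for all $k$ take $O((n+m)\log^6(n+m))$ time. For comparison, [15] spends $O(m)+n2^{O(\sqrt{\log k\log\log n})}$ time on a single $k=\Omega(\log n)$.

*Application II.* Let $G(\tau)$ be the graph obtained by adding $\tau$ to every edge weight of a concave Monge DAG $G$. The distance from $a$ to $b$ in $G(\tau)$ is $\min_k\{W(a,b,k)+\tau k\}$. The function $k\mapsto W(a,b,k)$ is convex, by [15, Proposition 7] applied to the vertices $a,\dots,b$. So $O(\log n)$ queries find the minimum. One structure, built in $N^{1+o(1)}$ time, is therefore an exact distance oracle for all the graphs $G(\tau)$ at once, with query time $N^{o(1)}$.

*Application III.* A sequence of $T$ page requests is given. A query specifies times $a<b$ and a cache size $C\ge1$. It asks for the least number of misses on requests $a,\dots,b$, starting from an empty cache. This is the cost of Belady's algorithm [4] on that window.

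For two successive requests to the same page, at times $i$ and $j>i+1$, form the interval $[i+1,j-1]$ of weight one. If $a\le i<j\le b$, request $j$ is a hit exactly when the page is kept throughout this interval. One cache slot is needed for the current request. So a family of intervals can be kept exactly when no time lies in more than $C-1$ of them.

The incidence matrix of points and intervals is totally unimodular. By linear programming duality, the largest such family inside $(a,b)$ has size

$$\min_{0\le q<b-a}\{(C-1)q+U(a,b,q)\}.$$

Here $U(a,b,q)$ is the minimum weight of a $(q+1)$-link path in the concave Monge DAG whose edge $(i,j)$ weighs the number of intervals inside $(i,j)$. So we can minimize as in Application II. The only other hits are immediate repetitions of a request, and prefix sums count them.

Thus any window and any cache size can be queried in $T^{o(1)}$ time after $T^{1+o(1)}$ preprocessing. For a fixed starting time, near-linear algorithms covering all cache sizes were already known through stack distances [5]. By the same duality, they correspond to unit interval weights in Theorem B.

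*Application IV.* Suppose that only the links $(i,j)$ with $j-i\le L$ of a concave Monge DAG may be used, where $L\ge2$. A path made of such links misses only intervals of fewer than $L$ points. Keep those $O(nL)$ intervals and discard the rest. Add every interval of exactly $L$ points, with a weight larger than the total weight kept. A path uses only permitted links exactly when it pierces all the new intervals inside $(a,b)$. So whenever $k\le b-a\le kL$, the formula of Lemma 1, with the modified family, gives the constrained optimum.

The preprocessing time is $(nL)^{1+o(1)}$ and the query time is $n^{o(1)}$, whatever the value of $\delta$. With the weights of Wu [19], this gives the optimal $k$-level quantization error of any range of $n$ sorted points, when each cell must consist of at most $L$ consecutive points.
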